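# One Subtraction Suffices: Equilibria in Reciprocally Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), agents who bear the cost of their own data are tempted to rely on the data of others. Murhekar et al. (2025) counter this with $\mathcal{M}^{\mathsf{Shap}}$, a payment mechanism that leaves each agent with her Shapley share. Their main theorem states that $\mathcal{M}^{\mathsf{Shap}}$ has a Nash equilibrium (NE) when payoffs are concave and costs are convex, and their proof uses Kakutani's fixed point theorem. We prove the theorem from the definition of the Shapley share, using one subtraction and the extreme value theorem. The function we maximize is the classical potential of Hart and Mas-Colell, less the costs, but we need neither their potential identity nor the expansion of a game into dividends. Concavity, convexity, monotonicity and differentiability are not used. The same formula gives short proofs of uniqueness, convergence and welfare guarantees.

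## 1. Introduction

Agents in a federation all benefit from the jointly trained model, while each pays only for the data she supplies. Karimireddy et al. (2022) model the resulting incentives as a game. For this game, Murhekar et al. (2025) propose the mechanism $\mathcal{M}^{\mathsf{Shap}}$, which moves money between the agents so that each one's benefit equals her Shapley share of the total accuracy.

The mechanism is *reciprocally fair* by definition. What needs proof is that the agents have a stable outcome at all. This is Theorem 4.3 of Murhekar et al. (2025). We regard it as their main theorem, since their fairness and efficiency guarantees concern the equilibria that it provides.

Two routes to the theorem are available. The published proof analyzes the best response correspondence and applies a fixed point theorem. A shorter proof can be assembled from the literature on potential games, but it rests on a structure theorem for the Shapley value. This raises the question:

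*Can the existence of an equilibrium be read directly from the formula that defines the payments?*

**Our Contributions.** We show that it can.

- We give a proof of a few lines that $\mathcal{M}^{\mathsf{Shap}}$ has a NE whenever payoffs and costs are continuous (Theorem 3.1). The only outside fact it uses is that a continuous function on a compact set attains its maximum.

- Continuity of the payoffs is also used in the original proof, although it is omitted from the original statement. We show that the statement is false without it (Example 1), and that $\varepsilon$-equilibria exist regardless (Corollary 3.2).

- As by-products, we obtain a uniqueness criterion, a convergence bound for stochastic best response dynamics, and a derivative-free proof of a corrected welfare guarantee (Section 4). The existence proof does not depend on these.

### 1.1. Related Work

Murhekar et al. (2025) differentiate each utility twice to show that it is concave in the agent's own contribution. They deduce that best responses form non-empty intervals, note upper semi-continuity, and apply (Kakutani, 1941). Alkarmi et al. (2026) go on to study the welfare and individual rationality of these equilibria.

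The closest work to ours concerns the potential of the Shapley value. Hart & Mas-Colell (1989) attach a number $P(N,v)$ to each cooperative game and prove that the Shapley value of player $i$ equals $P(N,v)-P(N\setminus\{i\},v)$. Monderer & Shapley (1996) introduce potential games, observe that a maximizer of the potential is a NE, and relate the two notions of potential. Ui (2000) extends this relation to coalition values that depend on the members' actions, and Theorem 3.1 can be deduced from his result. Augustine et al. (2010) use the same explicit weights as we do, in a game where players choose teams. Gopalakrishnan et al. (2014) study Shapley sharing rules through the basis of unanimity games.

Thus neither the potential nor the idea of maximizing it is ours. It is also standard that terms outside an agent's control can be dropped from her utility (Slade, 1994; Facchini et al., 1997; Wolpert & Tumer, 1999). Our simplification is to apply this principle to the defining sum itself, after padding it with zero terms, which removes the cooperative game theory from the proof. We have not found this argument in the literature, although one so short may be known informally.

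## 2. Preliminaries

**Problem formulation.** We keep the notation of Murhekar et al. (2025). Each agent $i\in N=[n]$ chooses an amount of data $s_i\in S_i=[0,\tau_i]$, giving a *sample vector* $\boldsymbol s\in\mathcal S=\prod_i S_i$. She receives a payoff $a_i(\boldsymbol s)\ge 0$ and pays a cost $c_i(s_i)\ge0$. The total payoff is $A=\sum_i a_i$. For $X\subseteq N$, the vector $\boldsymbol s[X]$ agrees with $\boldsymbol s$ on $X$ and is zero elsewhere.

### 2.1. Payoff and cost functions

In the model of Murhekar et al. (2025), payoffs are bounded, non-decreasing and concave, and costs are continuous, non-decreasing and convex. Their existence proof (in their Appendix D) also takes the payoffs to be continuous. Concavity does not guarantee this on the boundary of $\mathcal S$, and Example 1 shows that the assumption cannot be dropped. We therefore read it as part of their theorem.

### 2.2. Shapley value and the mechanism

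The Shapley share of agent $i$ is

$$\varphi_i^A(\boldsymbol s)=\frac1n\sum_{X\subseteq N\setminus\{i\}}\binom{n-1}{|X|}^{-1}\Big(A(\boldsymbol s[X\cup\{i\}])-A(\boldsymbol s[X])\Big).\tag{1}$$

**Definition 2.1** (Mechanism $\mathcal M^{\mathsf{Shap}}$). Agent $i$ is paid $p_i(\boldsymbol s)=\varphi_i^A(\boldsymbol s)-a_i(\boldsymbol s)$. Her utility is therefore

$$u_i(\boldsymbol s)=a_i(\boldsymbol s)+p_i(\boldsymbol s)-c_i(s_i)=\varphi_i^A(\boldsymbol s)-c_i(s_i).\tag{2}$$

Reciprocal fairness is the equality $a_i+p_i=\varphi_i^A$. For budget balance, note that (1) averages, over all orderings of $N$, what $i$ adds to her predecessors. In each ordering these increments sum to $A(\boldsymbol s)-A(\boldsymbol 0)$. Hence the payments sum to zero under the usual normalization $A(\boldsymbol 0)=0$, which we do not otherwise need.

### 2.3. Nash equilibrium

**Definition 2.2** (Nash equilibrium). A vector $\boldsymbol s^*\in\mathcal S$ is an $\varepsilon$-NE if $u_i(x,\boldsymbol s^*_{-i})\le u_i(\boldsymbol s^*)+\varepsilon$ for all $i\in N$ and $x\in S_i$. It is a NE if this holds with $\varepsilon=0$.

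## 3. Nash Equilibria of $\mathcal M^{\mathsf{Shap}}$: A Direct Proof

The following statement contains Theorem 4.3 of Murhekar et al. (2025).

**Theorem 3.1.** *If all payoff and cost functions are continuous, then $\mathcal M^{\mathsf{Shap}}$ has a Nash equilibrium.*

*Proof.* For non-empty $Y\subseteq N$, put $w_Y=\frac1n\binom{n-1}{|Y|-1}^{-1}$. Then

$$\varphi_i^A(\boldsymbol s)=\sum_{\emptyset\ne Y\subseteq N}w_Y\Big(A(\boldsymbol s[Y])-A(\boldsymbol s[Y\setminus\{i\}])\Big),\tag{3}$$

because the terms with $i\in Y$ are those of (1), with $Y=X\cup\{i\}$, and the other terms are zero. Define

$$\Phi(\boldsymbol s)=\sum_{\emptyset\ne Y\subseteq N}w_Y\,A(\boldsymbol s[Y])-\sum_{j\in N}c_j(s_j).\tag{4}$$

Subtracting $u_i=\varphi_i^A-c_i$ gives

$$\Phi(\boldsymbol s)-u_i(\boldsymbol s)=\sum_{\emptyset\ne Y\subseteq N}w_Y\,A(\boldsymbol s[Y\setminus\{i\}])-\sum_{j\ne i}c_j(s_j),\tag{5}$$

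in which $s_i$ does not appear. The continuous function $\Phi$ has a maximizer $\boldsymbol s^*$ on the compact set $\mathcal S$. By (5), for every $i\in N$ and $x\in S_i$,

$$u_i(x,\boldsymbol s^*_{-i})-u_i(\boldsymbol s^*)=\Phi(x,\boldsymbol s^*_{-i})-\Phi(\boldsymbol s^*)\le0.\qquad\square$$

**Corollary 3.2.** *If the payoffs are bounded, then $\mathcal M^{\mathsf{Shap}}$ has an $\varepsilon$-NE for every $\varepsilon>0$, with no continuity assumption.*

*Proof.* Costs are non-negative, so $\Phi$ is bounded above. Choose $\boldsymbol s^*$ with $\Phi(\boldsymbol s^*)\ge\sup\Phi-\varepsilon$ and apply (5) as before. $\square$

**Comparison with earlier routes.** The table lists what each proof must establish.

| Route | Intermediate facts | Final step |
|---|---|---|
| Murhekar et al. (2025) | Concave utilities; non-empty, convex and upper semi-continuous best responses | Kakutani's theorem |
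| Via Hart & Mas-Colell (1989) and Ui (2000) | A structure theorem for the Shapley value, followed by the subtraction | Extreme value theorem |
| Theorem 3.1 | The subtraction (5) | Extreme value theorem |

The structure theorem in the second row can take two forms. One is the potential identity, which compares games on $n$ and $n-1$ players and requires an induction or a recurrence between their weights. The other is the dividend formula, which requires expanding a game in the unanimity basis and evaluating the Shapley value on that basis.

Our proof does not carry out either step implicitly, since it never uses the values of the weights. It applies word for word to any rule of the form (3) with arbitrary real $w_Y$. Examples are the Banzhaf share ($w_Y=2^{1-n}$) and the leave-one-out share ($w_N=1$, all other weights zero). See (Calvo & Santos, 1997) for potentials of such values.

**Implications.** Equilibria exist for S-shaped learning curves, for data that harms other agents, and for costs with economies of scale. The proof is also unchanged if $S_i$ is any compact set containing $0$. In particular, a pure NE exists when agents must contribute whole numbers of samples.

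## 4. Further Properties of $\mathcal M^{\mathsf{Shap}}$

The results of this section use two more facts about the weights:

$$w_Y>0,\qquad\sum_{Y\ni i}w_Y=1\quad\text{for each } i\in N.\tag{6}$$

The sum equals one because the sets of each of the $n$ possible sizes contribute $1/n$. The proofs are in Appendix C.

### 4.1. Uniqueness

Let $\boldsymbol e_i$ denote the $i$-th unit vector.

**Theorem 4.1.** *Suppose that payoffs are concave, costs are convex, and all are continuously differentiable on $\mathcal S$. Then $\Phi$ is concave, and the Nash equilibria of $\mathcal M^{\mathsf{Shap}}$ are exactly its maximizers. The NE is unique if $x\mapsto\frac1nA(x\boldsymbol e_i)-c_i(x)$ is strictly concave for every $i$.*

**Implications.** The criterion covers the power law payoffs $1-\alpha(\|\boldsymbol s\|_1+1)^{-\beta}$, $\alpha,\beta>0$, with linear costs. The NE is then unique, even though for $n\ge2$ these payoffs are not strictly concave.

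### 4.2. Best response dynamics

In each step of the stochastic best response dynamics of Murhekar et al. (2025), a fresh uniformly random set of $k$ agents is drawn. Each drawn agent moves to the point of $S_i$ nearest to $s_i^t+\delta\,\partial_iu_i(\boldsymbol s^t)$. By (5) we have $\partial_iu_i=\partial_i\Phi$, so this is randomized coordinate ascent on $\Phi$, and a standard contraction argument applies.

**Theorem 4.2.** *Suppose that payoffs are $\lambda_1$-strongly concave and costs are $\lambda_2$-strongly convex, with $\lambda_1,\lambda_2>0$. Suppose also that their second partial derivatives are continuous and bounded in absolute value by $L_1$ and $L_2$ respectively. Put $\lambda=n\lambda_1+\lambda_2$ and $L=nL_1+L_2$. If $0<\delta\le 1/(nL)$, then the unique NE $\boldsymbol s^*$ satisfies*

$$\mathbb E\,\|\boldsymbol s^t-\boldsymbol s^*\|_2^2\le\Big(1-\frac{k\delta\lambda}{n}\Big)^t\,\|\boldsymbol s^0-\boldsymbol s^*\|_2^2 .$$

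**Implications.** The dynamics comes within $\varepsilon$ of the NE, in mean square, after $O(\log(1/\varepsilon))$ steps. This is a mean-square counterpart of Lemma 4.5 of Murhekar et al. (2025), and it also allows $k=1$.

### 4.3. Welfare

Let $W(\boldsymbol s)=A(\boldsymbol s)-\sum_ic_i(s_i)$ be the welfare. We say that $A$ has *diminishing returns* if, for every $i$ and all $x\ge y$ in $S_i$, the gain $A(x,\boldsymbol z_{-i})-A(y,\boldsymbol z_{-i})$ is non-increasing in $\boldsymbol z_{-i}$.

**Theorem 4.3.** *Suppose that $A$ has diminishing returns. If $\boldsymbol s^*$ is a NE of $\mathcal M^{\mathsf{Shap}}$ and $\boldsymbol s\in\mathcal S$ satisfies $\boldsymbol s\ge\boldsymbol s^*$ coordinatewise, then $W(\boldsymbol s)\le W(\boldsymbol s^*)$. The inequality is strict if $W$ is strictly concave and $\boldsymbol s\ne\boldsymbol s^*$.*

**Implications.** Collecting more data than at equilibrium cannot raise welfare. Theorem 4.8 of Murhekar et al. (2025) asserts this from concavity alone, which Example 2 shows to be insufficient. Their power law payoffs do have diminishing returns.

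## References

Alkarmi, L., Chen, P.-Y., and Liu, M. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.

Augustine, J., Chen, N., Elkind, E., Fanelli, A., Gravin, N., and Shiryaev, D. Dynamics of profit-sharing games. arXiv:1010.5081, 2010.

Calvo, E. and Santos, J. C. Potentials in cooperative TU-games. *Mathematical Social Sciences*, 34:175–190, 1997.

Facchini, G., van Megen, F., Borm, P., and Tijs, S. Congestion models and weighted Bayesian potential games. *Theory and Decision*, 42:193–206, 1997.

Gopalakrishnan, R., Marden, J. R., and Wierman, A. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. arXiv:1402.3610, 2014.

Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

Kakutani, S. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

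Karimireddy, S. P., Guo, W., and Jordan, M. I. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.

Monderer, D. and Shapley, L. S. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.

Murhekar, A., Song, J., Shahkar, P., Ray Chaudhury, B., and Mehta, R. You get what you give: Reciprocally fair federated learning. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, 2025.

Neyman, A. Correlated equilibrium and potential games. *International Journal of Game Theory*, 26:223–227, 1997.

Slade, M. E. What does an oligopoly maximize? *Journal of Industrial Economics*, 42:45–61, 1994.

Ui, T. A Shapley value representation of potential games. *Games and Economic Behavior*, 31:121–135, 2000.

Wolpert, D. H. and Tumer, K. An introduction to collective intelligence. Technical report, NASA Ames Research Center, 1999.

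## A. Discussion and Conclusion

Equilibria of $\mathcal M^{\mathsf{Shap}}$ exist because the value of a coalition enters the utility of each of its members with the same weight. All other terms in an agent's share are beyond her control, so every agent is in effect maximizing the same function $\Phi$.

We have not revisited the convergence theorem of Murhekar et al. (2025) for general concave games, or their bounds on data gain and accuracy gain (their Theorems 4.4 and 4.9). Since $\Phi$ has exponentially many terms, our proof does not by itself give an efficient algorithm.

## B. Examples

*Example* 1 (Continuity cannot be dropped). Take one agent with $S_1=[0,1]$, cost $c_1(x)=x$, and payoff $a_1(0)=0$, $a_1(x)=1$ for $x>0$. The payoff is bounded, non-decreasing and concave. The utility is $0$ at $x=0$ and $1-x$ for $x>0$. Its supremum is not attained, so there is no NE.

*Example* 2 (Concavity does not give the welfare guarantee). Take two agents with $S_i=[0,1]$, $c_i(s_i)=3s_i$ and $a_1=a_2=A/2$, where

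$$A(\boldsymbol s)=4(s_1+s_2)-s_1^2-s_2^2+s_1s_2 .$$

This function is increasing and strictly concave on $\mathcal S$. Here $\Phi(\boldsymbol s)=s_1+s_2-s_1^2-s_2^2+\frac12s_1s_2$, so the unique NE is $\boldsymbol s^*=(\frac23,\frac23)$. However, $W(\boldsymbol s^*)=\frac89<1=W(1,1)$.

## C. Proofs from Section 4

*Proof of Theorem 4.1.* Each map $\boldsymbol s\mapsto\boldsymbol s[Y]$ is linear and each $w_Y$ is positive, so $\Phi$ is concave. Its maximizers are equilibria by (5).

For the converse we use the usual argument for smooth concave potentials (Neyman, 1997). By (5), a NE $\boldsymbol s^*$ maximizes $\Phi$ along each coordinate. Hence $\partial_i\Phi(\boldsymbol s^*)(s_i-s_i^*)\le0$ for all $i$ and all $\boldsymbol s\in\mathcal S$. Summing over $i$ and using concavity gives

$$\Phi(\boldsymbol s)\le\Phi(\boldsymbol s^*)+\nabla\Phi(\boldsymbol s^*)^{\top}(\boldsymbol s-\boldsymbol s^*)\le\Phi(\boldsymbol s^*).$$

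Finally, the singleton terms and the costs in (4) add up to $\sum_i\big(\frac1nA(s_i\boldsymbol e_i)-c_i(s_i)\big)$. Under the last hypothesis this sum is strictly concave on $\mathcal S$. The remaining terms are concave, so $\Phi$ has exactly one maximizer. $\square$

*Proof of Theorem 4.2.* By Theorem 4.1, the NE $\boldsymbol s^*$ is unique and maximizes $\Phi$. Let $H$ be the Hessian of $\Phi$ at a point $\boldsymbol s\in\mathcal S$. For $\boldsymbol v\in\mathbb R^n$, (6) gives $\sum_Yw_Y\|\boldsymbol v[Y]\|_2^2=\|\boldsymbol v\|_2^2$. Since $A$ is $n\lambda_1$-strongly concave,

$$\boldsymbol v^{\top}H\boldsymbol v=\sum_Yw_Y\,\boldsymbol v[Y]^{\top}\nabla^2A(\boldsymbol s[Y])\,\boldsymbol v[Y]-\sum_ic_i''(s_i)v_i^2\le-\lambda\|\boldsymbol v\|_2^2 .$$

Only sets containing $i$ contribute to $H_{ij}$, so (6) also gives $|H_{ij}|\le L$. The symmetric matrix $H$ therefore has its eigenvalues in $[-nL,-\lambda]$, and $\|I+\delta H\|_2\le1-\delta\lambda$.

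Let $B(\boldsymbol s)$ be the Euclidean projection of $\boldsymbol s+\delta\nabla\Phi(\boldsymbol s)$ onto the box $\mathcal S$. Projection does not increase distances, so $B$ is $(1-\delta\lambda)$-Lipschitz. Also $B(\boldsymbol s^*)=\boldsymbol s^*$, because $\boldsymbol s^*$ maximizes $\Phi$. In step $t$, agent $i$ moves to $B(\boldsymbol s^t)_i$ with probability $k/n$ and otherwise stays where she is. Hence

$$\begin{aligned}\mathbb E\big[\|\boldsymbol s^{t+1}-\boldsymbol s^*\|_2^2\mid\boldsymbol s^t\big]&=\Big(1-\frac kn\Big)\|\boldsymbol s^t-\boldsymbol s^*\|_2^2+\frac kn\|B(\boldsymbol s^t)-\boldsymbol s^*\|_2^2\\&\le\Big(1-\frac{k\delta\lambda}n\Big)\|\boldsymbol s^t-\boldsymbol s^*\|_2^2,\end{aligned}$$

where we used $(1-\delta\lambda)^2\le1-\delta\lambda$. The claim follows by induction on $t$. $\square$

*Proof of Theorem 4.3.* We use a finite-difference form of the comparison of marginals made by Murhekar et al. (2025). Put $\Delta_i=A(s_i,\boldsymbol s^*_{-i})-A(\boldsymbol s^*)$. Suppose that agent $i$ alone moves from $s_i^*$ to $s_i$. By diminishing returns, the value $A(\,\cdot\,[Y])$ of every coalition $Y\ni i$ rises by at least $\Delta_i$. By (3) and (6), so does her Shapley share. As $\boldsymbol s^*$ is a NE, it follows that $\Delta_i\le c_i(s_i)-c_i(s_i^*)$.

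Now raise the coordinates from $\boldsymbol s^*$ to $\boldsymbol s$ one at a time. By diminishing returns, the $i$-th step adds at most $\Delta_i$ to $A$. Thus

$$A(\boldsymbol s)-A(\boldsymbol s^*)\le\sum_i\Delta_i\le\sum_i\big(c_i(s_i)-c_i(s_i^*)\big),$$

which says that $W(\boldsymbol s)\le W(\boldsymbol s^*)$.

If $W$ is strictly concave and $\boldsymbol s\ne\boldsymbol s^*$, apply this inequality to the midpoint $\boldsymbol m=\frac12(\boldsymbol s+\boldsymbol s^*)$. We obtain $W(\boldsymbol s^*)\ge W(\boldsymbol m)>\frac12\big(W(\boldsymbol s)+W(\boldsymbol s^*)\big)$, and so $W(\boldsymbol s)<W(\boldsymbol s^*)$. $\square$
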